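# Dependent Sensor Mechanisms: A Sharp Limit on Their Effect on the Same-Decision Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a decision rests on noisy sensors, its same-decision probability depends on a prior over the sensors' causal mechanisms (truthful, lying or stuck). These mechanisms are usually taken to be independent across sensors. Dependent mechanisms, however, can produce exactly the same independent sensor errors. We ask how much difference this hidden dependence can make.

For false positive and false negative rates $f_p$ and $f_n$, the answer is governed by the constant $\eta=(1-f_p-f_n)^2/(1-|f_p-f_n|)$. First, under every prior that reproduces the sensor model, the sensors that are not stuck stochastically dominate an independent sample of density $\eta$. Hence, if such a sample is nearly as informative as all the sensed variables, the same-decision probability is nearly independent of the prior. We then show that $\eta$ is optimal. For any larger density, there are binary polytrees where such a sample almost always determines the hypothesis, yet the same-decision probability is typically near 0 under every independent prior and near 1 under a dependent one. This holds even if the distribution of each individual mechanism is known and lying is arbitrarily rare.

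*Keywords:* Bayesian networks, same-decision probability, causal mechanisms, partial identification, stochastic domination

## 1. Introduction

The same-decision probability, introduced by Choi, Xue and Darwiche (2012), is the chance that a threshold-based decision would survive the disclosure of some hidden variables. Later work has studied its computation and its use in gathering information (Chen et al., 2014; Oztok et al., 2016), as well as its sensitivity to the threshold (Renooij, 2018). In these studies, the distribution of the hidden variables is given.

In the original application to noisy sensors, that distribution has to be chosen. The hidden variables there are causal mechanisms, which say whether each sensor is truthful, lying or stuck. Choi et al. observed that the error rates of a sensor do not determine the distribution of its mechanism, and offered two ways to fix it. Their model also makes the mechanisms of different sensors independent. This may appear to follow from the network, in which sensors err independently, but it does not. We therefore ask: *how far can dependence among the mechanisms move the same-decision probability, if it leaves no trace in the sensor readings?*

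A similar distinction is familiar in causal inference, between single-world and cross-world independence (Robins and Richardson, 2010). For any one network, the possible values of a counterfactual query can be bounded by linear programming over mechanisms (Balke and Pearl, 1994). With $n$ sensors, that program has $4^n$ unknowns. We seek a guarantee that holds for all networks and all $n$, which to our knowledge has not been considered.

We obtain three results. First, we show that dependent mechanisms can withhold no more information than sensors that are stuck independently with probability $1-\eta$. This probability is at most $2(f_p+f_n)$, twice what independent mechanisms allow. Second, we show that $\eta$ cannot be improved, for any positive error rates. Third, we deduce that $\eta$ marks exactly how much redundancy guarantees that the same-decision probability is insensitive to the prior.

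## 2. An Introductory Example

We write variables in upper case, their values in lower case, and tuples of either in bold. A sensor $S$ reports on a variable $X$, both with values in $\{+,-\}$. Its mechanism $H$ is one of four functions, with $S=H(X)$: the identity $\mathsf t$ (truthful), negation $\mathsf l$ (lying), and the constants $\mathsf p$ and $\mathsf n$ (stuck positive and stuck negative).

Let $X_1,X_2$ be independent and uniform, each with a sensor whose two error rates are $1/3$. A hypothesis $d$ has probability $0.9$ if both variables are positive, $0.6$ if both are negative, and $0.3$ otherwise. Suppose that the readings $\mathbf s$ are both positive and that the threshold is $T=0.55$. Then $Pr(d\mid\mathbf s)=0.6$, which passes the threshold.

The first proposal of Choi et al. is that sensors never lie. The second is that the false positive and false negative behaviors of a sensor are independent, which gives $\mathsf t,\mathsf p,\mathsf n,\mathsf l$ the probabilities $\frac49,\frac29,\frac29,\frac19$. Consider now a third prior:

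$$Pr(\mathsf{tp})=Pr(\mathsf{tn})=Pr(\mathsf{pt})=Pr(\mathsf{nt})=\tfrac29,\qquad Pr(\mathsf{ll})=\tfrac19 .$$

Whatever the inputs, neither sensor errs with probability $\frac49$, each errs alone with probability $\frac29$, and both err with probability $\frac19$. The errors are thus independent, at the correct rate. Moreover, each mechanism on its own is distributed as in the second proposal.

*Table 1: The posterior $Pr(\mathbf h\mid\mathbf s)$ under three priors. Beliefs that pass the threshold are in bold.*

| $\mathbf h$ | $Pr(d\mid\mathbf s,\mathbf h)$ | first proposal | second proposal | dependent prior |
|---|---|---|---|---|
| $\mathsf{tt}$ | **0.9** | 1/9 | 16/81 | 0 |
| $\mathsf{tp}$ or $\mathsf{pt}$ | **0.6** | 4/9 | 32/81 | 8/9 |
| $\mathsf{ll}$ | **0.6** | 0 | 1/81 | 1/9 |
| $\mathsf{pp}$ | 0.525 | 4/9 | 16/81 | 0 |
| $\mathsf{pl}$ or $\mathsf{lp}$ | 0.45 | 0 | 8/81 | 0 |
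| $\mathsf{tl}$ or $\mathsf{lt}$ | 0.3 | 0 | 8/81 | 0 |
| same-decision probability | | 0.556 | 0.605 | 1 |

As Table 1 shows, the two proposals agree that the decision is fragile, while the dependent prior says that it could not have changed. No record of inputs and readings can tell these three priors apart.

## 3. Compatible Priors

Consider a Bayesian network with a variable of interest $D$ and leaf sensors $S_1,\dots,S_n$, where $S_i$ has the single binary parent $X_i$. Sensor $i$ has error rates $f_{p,i}=Pr(S_i{=}+\mid X_i{=}-)$ and $f_{n,i}=Pr(S_i{=}-\mid X_i{=}+)$, whose sum we assume is less than 1. We set $S_i=H_i(X_i)$, where $\mathbf H=(H_1,\dots,H_n)$ is independent of the variables that are not sensors.

**Definition 1.** *A prior over $\mathbf H$ is **compatible** if, for all $\mathbf x,\mathbf s\in\{+,-\}^n$,*

$$Pr\big(H_1(x_1)=s_1,\dots,H_n(x_n)=s_n\big)=\prod_{i=1}^n Pr(s_i\mid x_i).\tag{1}$$

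When every $\mathbf x$ has positive probability, this says precisely that summing out $\mathbf H$ returns the original network. In general, it says that the sensor model is correct whatever inputs are supplied.

We use the following constants, dropping the index when all sensors have the same rates:

$$\rho_i=1-f_{p,i}-f_{n,i},\qquad w_i=1-|f_{p,i}-f_{n,i}|,\qquad \eta_i=\rho_i^2/w_i .$$

For one sensor, Equation 1 leaves a single free parameter, the lying probability $\lambda\in[0,\min(f_p,f_n)]$. The resulting distribution $\pi_\lambda$ is

$$\pi_\lambda(\mathsf t)=\rho+\lambda,\quad \pi_\lambda(\mathsf l)=\lambda,\quad \pi_\lambda(\mathsf p)=f_p-\lambda,\quad \pi_\lambda(\mathsf n)=f_n-\lambda .$$

The two proposals of Choi et al. are $\lambda=0$ and $\lambda=f_pf_n$.

Call a sensor *responsive* if it is truthful or lying, and let $U$ be the set of responsive sensors. Once the mechanisms are known, the readings disclose the variables $\mathbf X_U$ and nothing else. For $c=(c_1,\dots,c_n)$, let $R_c$ be a random set that contains each $i$ independently with probability $c_i$. If the mechanisms are independent, then $U$ is such a set, with $c_i=\rho_i+2\lambda_i\ge\rho_i$.

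Our first theorem covers arbitrary dependence. A family of sets is *increasing* if it is closed under taking supersets.

**Theorem 1.** *For every compatible prior and every increasing family $\mathcal A$,*

$$Pr(U\in\mathcal A)\ \ge\ Pr(R_\eta\in\mathcal A).$$

The next theorem shows that the constant is exact. A *read-once formula* $F$ is built from AND and OR gates and mentions each sensor once. We write $F(A)$ for its truth value when precisely the sensors in $A$ are true.

**Theorem 2.** *Let all sensors have rates $f_p,f_n>0$, and let $0<\lambda<\min(f_p,f_n)$. For every $c\in(\eta,1]$, integer $k\ge1$ and $\delta>0$, there are a number of sensors, a read-once formula $F$ and a compatible prior such that:*

*(a) each $H_i$ has distribution $\pi_\lambda$, and the joint distribution of any $k$ mechanisms is within total variation distance $\delta$ of $\pi_\lambda^{\otimes k}$;*

*(b) $Pr(F(U))\le\delta$, whereas $Pr(F(R_c))\ge1-\delta$.*

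We prove Theorem 1 in the next section and Theorem 2 in the Appendix.

The domination theorem of Liggett et al. (1997) requires bounds on conditional probabilities, which compatibility does not supply. Closer to Theorem 1 is recent work on *spread* random sets, which contain each fixed set $A$ with probability at most $p^{|A|}$. We will see that the stuck set is spread, with $p=f_p+f_n$. Li (2026) covers a spread set by two coupled Bernoulli sets, and Fang and Wang (2026) obtain domination by a product measure after random thinning. Being spread is not enough for Theorem 1, which has no thinning. For example, one random element from each of many groups of size $\lceil 1/p\rceil$ forms a spread set that meets every group, which a Bernoulli set of fixed density below 1 rarely does.

When $f_p=f_n=f$, the constant $\eta=(1-2f)^2$ is also the contraction coefficient of the sensor. In that role, it shows that the readings carry no more mutual information about $D$ than an independent sample of $\mathbf X$ of density $\eta$ (Polyanskiy and Wu, 2017). Theorem 1 goes in the opposite direction: the readings together with the mechanisms always reveal at least as much as such a sample.

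## 4. Bounding the Stuck Sensors

We first determine how much independence a compatible prior retains. Call a real function $\phi$ of a mechanism *balanced* if $\phi(\mathsf t)+\phi(\mathsf l)=\phi(\mathsf p)+\phi(\mathsf n)$.

**Lemma 1.** *Under a compatible prior, all balanced functions $\phi_1,\dots,\phi_n$ satisfy*

$$\mathrm E\Big[\prod_i\phi_i(H_i)\Big]=\prod_i\mathrm E[\phi_i(H_i)].$$

**Proof** The four indicator functions $h\mapsto[h(x)=s]$ span the three-dimensional space of balanced functions. For these indicators, the claim is Equation 1. Both sides are linear in each $\phi_i$. □

Every function on $\{\mathsf t,\mathsf p,\mathsf n\}$ extends to a balanced function. So if no sensor ever lies, the mechanisms must be independent, in line with the identification of counterfactuals under monotonicity (Pearl, 2009, Chapter 9). Theorem 1 then holds with $\rho$ in place of $\eta$. By Theorem 2, an arbitrarily small lying probability already lowers the constant to $\eta$.

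Let $u(\mathsf t)=1$, $u(\mathsf l)=-1$ and $u(\mathsf p)=u(\mathsf n)=0$. This function is balanced, and $\mathrm E[u(H_i)]=\rho_i$. Since $1-u$ is nonnegative and equals 1 on stuck sensors, Lemma 1 shows that the stuck set is spread.

To prove Theorem 1, we construct variables whose mixed moments, up to degree two in each variable, are those of independent coin flips. We then apply the second moment method. A second moment argument is also used for spread measures by Park and Talagrand (2026).

**Proof of Theorem 1** Let $\kappa_i(\mathsf t)=\kappa_i(\mathsf l)=1$. Let $(\kappa_i(\mathsf p),\kappa_i(\mathsf n))$ be $(2,0)$ if $f_{p,i}\le f_{n,i}$, and $(0,2)$ otherwise. Then $\kappa_i$ is balanced, $\kappa_i\ge u^2$, and

$$\mathrm E[\kappa_i(H_i)]=\rho_i+2\min(f_{p,i},f_{n,i})=w_i .$$

Take uniform signs $\xi_i\in\{-1,1\}$, independent of each other and of $\mathbf H$, and define

$$V_i=\frac{\rho_i}{w_i}\Big(u(H_i)+\xi_i\sqrt{\kappa_i(H_i)-u(H_i)^2}\Big).$$

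Given $\mathbf H$, the variables $V_i$ are independent, with

$$\mathrm E[V_i\mid\mathbf H]=\frac{\rho_i}{w_i}u(H_i),\qquad \mathrm E[V_i^2\mid\mathbf H]=\frac{\rho_i^2}{w_i^2}\kappa_i(H_i).$$

Both are balanced functions of $H_i$, and both have mean $\eta_i$. For exponents $e_i\in\{0,1,2\}$, Lemma 1 therefore gives

$$\mathrm E\Big[\prod_i V_i^{e_i}\Big]=\prod_{i:\,e_i>0}\eta_i.\tag{2}$$

The indicator vector of $R_\eta$ has these same moments.

Let $\Phi$ be the multilinear polynomial that agrees on $\{0,1\}^n$ with the indicator of $\mathcal A$, and let $a=Pr(R_\eta\in\mathcal A)$. Both $\Phi$ and $\Phi^2$ have degree at most two in each variable, so Equation 2 yields

$$\mathrm E[\Phi(\mathbf V)]=\mathrm E[\Phi(\mathbf V)^2]=a .$$

Suppose that $U\notin\mathcal A$. No subset of $U$ is in $\mathcal A$, so by multilinearity $\Phi$ vanishes at every real vector supported on $U$. The vector $\mathrm E[\mathbf V\mid\mathbf H]$ is supported on $U$. Conditional independence now gives

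$$\mathrm E[\Phi(\mathbf V)\mid\mathbf H]=\Phi(\mathrm E[\mathbf V\mid\mathbf H])=0\qquad\text{whenever }U\notin\mathcal A .$$

By the Cauchy–Schwarz inequality,

$$a=\mathrm E\big[\Phi(\mathbf V)\,[U\in\mathcal A]\big]\le\sqrt{a\cdot Pr(U\in\mathcal A)},$$

and hence $Pr(U\in\mathcal A)\ge a$. □

The theorem concerns responsive sensors, and fails for truthful ones. In Section 2, for instance, the two sensors are never truthful together.

## 5. On the Identifiability of the Same-Decision Probability

For hidden variables $\mathbf Z$ and readings $\mathbf s$, let $\mathrm{SDP}_{\mathbf Z}(\mathbf s)$ be the probability, given $\mathbf s$, that the tests $Pr(d\mid\mathbf s,\mathbf Z)\ge T$ and $Pr(d\mid\mathbf s)\ge T$ agree. The quantity of interest is $\mathrm{SDP}_{\mathbf H}$. We compare it with $\mathrm{SDP}_{\mathbf X}$, which the original network determines.

Define the random variables

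$$Q=Pr(d\mid\mathbf S,\mathbf H),\qquad L=Pr(d\mid\mathbf S,\mathbf X)=Pr(d\mid\mathbf X).$$

For a fixed set $A$ of sensors, let $\mathrm{err}(A)=\mathrm E[(L-Pr(d\mid\mathbf X_A))^2]$, and let

$$\Delta(c)=\mathrm E[\mathrm{err}(R_c)].$$

This quantity also depends only on the original network. It is small when the sensed variables are redundant, in the sense that a sample of density $c$ leads to nearly the same belief as all of them.

### 5.1. Enough Redundancy

**Theorem 3.** *For every network, every compatible prior and every $\gamma>0$,*

$$\mathrm E\,\big|\mathrm{SDP}_{\mathbf H}(\mathbf S)-\mathrm{SDP}_{\mathbf X}(\mathbf S)\big|\ \le\ Pr(|L-T|<\gamma)+\frac{\Delta(\eta)}{\gamma^2}.$$

*Moreover, $\mathrm{Var}[L\mid\mathbf s]-\mathrm{Var}[Q\mid\mathbf s]$ is nonnegative for every possible reading $\mathbf s$, and its mean is at most $\Delta(\eta)$.*

**Proof** Given $\mathbf H$, the readings $\mathbf S$ and the variables $\mathbf X_U$ determine each other. Since $\mathbf H$ is independent of $(D,\mathbf X)$, we have $Q=Pr(d\mid\mathbf X_A)$ on the event $U=A$. Hence $\mathrm E[(L-Q)^2]=\mathrm E[\mathrm{err}(U)]$.

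As $Pr(d\mid\mathbf X_A)=\mathrm E[L\mid\mathbf X_A]$, the value $\mathrm{err}(A)$ cannot increase when $A$ grows. Applying Theorem 1 to the families $\{A:\mathrm{err}(A)\le z\}$ and integrating over $z$, we get

$$\mathrm E[(L-Q)^2]\le\Delta(\eta).\tag{3}$$

The two same-decision probabilities differ by at most the probability, given $\mathbf s$, that the tests $Q\ge T$ and $L\ge T$ disagree. Such a disagreement requires $|L-T|<\gamma$ or $|L-Q|\ge\gamma$. The first claim follows from Equation 3 and Markov's inequality.

Finally, $Q=\mathrm E[L\mid\mathbf S,\mathbf H]$, so the difference of variances equals $\mathrm E[(L-Q)^2\mid\mathbf s]$. □

Here $\mathrm{Var}[Q\mid\mathbf s]$ is the variance in the Chebyshev bound of Choi et al. If $\mathbf X$ determines $D$ and $0<T<1$, we may take $\gamma=\min(T,1-T)$, and the first term of our bound vanishes. In that case, $\mathrm{SDP}_{\mathbf X}$ is simply the probability that the decision is correct.

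### 5.2. Slightly Less Redundancy

We now show that no guarantee of this kind holds at any density above $\eta$.

**Theorem 4.** *Let $f_p,f_n,\lambda,c,k,\delta$ be as in Theorem 2, and let $0<T<q<1$. There is a polytree over binary variables, with at most two parents per node, in which $\mathbf X$ determines $D$, $\Delta(c)\le\delta$, and:*

*(i) $\mathrm E\,|Pr(d\mid\mathbf S)-q|\le\delta$;*

*(ii) $\mathrm E\,|\mathrm{SDP}_{\mathbf H}(\mathbf S)-q|\le\delta$ under every compatible prior with independent mechanisms, and the same holds for $\mathrm{SDP}_{\mathbf X}$;*

*(iii) $\mathrm E[\mathrm{SDP}_{\mathbf H}(\mathbf S)]\ge1-\delta$ under a compatible prior with property (a) of Theorem 2.*

**Proof** Since $\eta<\rho$, and $\Delta$ is nonincreasing, we may assume that $c\le\rho$. Take the formula $F$ and the prior from Theorem 2, with $\delta'=\delta(q-T)/3$ in place of $\delta$.

Our network is the secret sharing scheme of Benaloh and Leichter (1990) for $F$. Split the AND gates into binary ones, and give each gate and each input of $F$ a binary variable. The output gate gets $D$, with $Pr(d)=q$, and input $i$ gets $X_i$. The variables at the inputs of an OR gate are copies of the gate's variable. At an AND gate, the first input is a new uniform root, and the second is the exclusive-or of that root and the gate's variable. The result is a polytree with at most two parents per node.

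If $F(A)$ is true, then $\mathbf X_A$ determines $D$, by induction on the formula. If $F(A)$ is false, then $\mathbf X_A$ is independent of $D$, also by induction. Indeed, the observations below different inputs of a gate are independent given the values of those inputs. At a false OR gate, none of their distributions depends on these values. At a false AND gate, at most one does, and the value of that input is uniform whatever the value of the gate. In particular, $\Delta(c)\le\delta'$.

Under the prior from Theorem 2, we have $Q=q$ with probability at least $1-\delta'$. Since $Pr(d\mid\mathbf S)=\mathrm E[Q\mid\mathbf S]$, this gives

$$\mathrm E\,|Pr(d\mid\mathbf S)-q|\le\delta',\qquad Pr\big(Pr(d\mid\mathbf S)<T\big)\le\frac{\delta'}{q-T}=\frac\delta3.\tag{4}$$

These inequalities concern only the original network, and the first proves (i). With probability at least $1-\delta'-\delta/3$, both $Q$ and $Pr(d\mid\mathbf S)$ pass the threshold, which proves (iii).

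Under an independent prior, each sensor is responsive independently with probability at least $\rho\ge c$. So with probability at least $1-\delta'$, the formula $F(U)$ is true and $Q=[D=d]$. For readings with $Pr(d\mid\mathbf s)\ge T$, we have

$$|\mathrm{SDP}_{\mathbf H}(\mathbf s)-Pr(d\mid\mathbf s)|\le Pr(Q\ne[D=d]\mid\mathbf s).$$

With Equation 4, this bounds the expectation in (ii) by $2\delta'+\delta/3\le\delta$. The same argument applies to $\mathrm{SDP}_{\mathbf X}$, since $L=[D=d]$. □

## 6. Examples

The following table compares the largest rate at which independent mechanisms can be stuck with the rate that one must allow for under dependence.

| $f_p$ | $f_n$ | independent: $1-\rho$ | dependent: $1-\eta$ |
|---|---|---|---|
| 1% | 1% | 2% | 3.96% |
| 5% | 5% | 10% | 19% |
| 10% | 10% | 20% | 36% |
| 1% | 5% | 6% | 7.96% |
| 0% | 5% | 5% | 5% |

In the last row, the sensors cannot lie, so dependence is impossible.

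Consider the 5% sensors used in the examples of Choi et al., for which $\eta=0.81$. Suppose that $D$ is any function of 60 hidden bits, and that each of 100 sensors reads a parity of these bits. For uniformly random parities, a union bound over nonzero bit vectors shows that those in $R_\eta$ fail to determine the bits with probability at most

$$2^{60}(1-\eta/2)^{100}<4\cdot10^{-5}.$$

Fix parities that meet this bound. Since $\mathrm{err}(A)\le1/4$, we get $\Delta(\eta)<10^{-5}$. By Theorem 3 with $T=\gamma=1/2$, the same-decision probability under any compatible prior is, on average, within $4\cdot10^{-5}$ of the probability that the decision is correct.

Next, apply Theorem 4 to the same sensors, with $\lambda=f_pf_n$, $c=0.82$, $q=0.01$ and $T=0.005$. In the resulting network, the hypothesis can almost always be recovered after losing 18% of the sensed variables at random, while each sensor is stuck only 9.5% of the time. For typical readings, both proposals of Choi et al. give a same-decision probability of about 1%. A dependent prior, under which each sensor follows the second proposal exactly, gives about 100%.

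## 7. Conclusion

Independent sensor errors do not imply independent causal mechanisms, and the difference can move the same-decision probability across nearly its whole range. We showed that this effect has an exact limit. The responsive sensors always dominate an independent sample of density $\eta$, and no larger density can be guaranteed. Knowing the distribution of each mechanism does not help, as long as all four of its states are possible.

Our bounds on the same-decision probability are averages over readings, and the networks that establish tightness have many sensors. We leave open the best bounds for a given number of sensors, and the corresponding constant for sensors with more than two values.

## Appendix A. On the Tightness of Theorem 1

We prove Theorem 2 here. By exchanging $+$ and $-$ if necessary, assume that $f_p\le f_n$. Let $r=\rho/w$, so that $0<r<1$, $\rho=wr$ and $\eta=wr^2$. Since our formulas are monotone, we may assume that $\eta<c\le\rho$.

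For a large integer $m$, set

$$\tau=r^m,\qquad M=\lceil w^{-m}\rceil,\qquad N=\lfloor 1/(m\tau)\rfloor .$$

Asymptotic notation refers to $m\to\infty$, with all other parameters fixed.

A *block* is an AND of $m$ sensors. Let $F_0$ be an OR of $M$ blocks. Let $F_{j+1}$ be an AND of two OR gates, each over $N$ copies of $F_j$. All blocks and copies use disjoint sensors.

We first show that an independent sample satisfies one of these formulas.

**Lemma 2.** *There is an index $J$, not depending on $m$, such that $Pr(F_J(R_c))\to1$.*

**Proof** Let $\theta_j=Pr(F_j(R_c))$, and write $c=wr^{\alpha_0}$, where $1\le\alpha_0<2$. We use the inequality $1-(1-x)^K\ge\frac12\min(1,Kx)$. It gives $\theta_0\ge\frac12\tau^{\alpha_0}$ and

$$\theta_{j+1}=\big(1-(1-\theta_j)^N\big)^2\ge\tfrac14\min(1,N\theta_j)^2 .$$

Define $\alpha_{j+1}=2\alpha_j-2$. Since $2-\alpha_j$ doubles at each step, there is a first index $j^*$ with $\alpha_{j^*}<1$. As $N=\tau^{-1+o(1)}$, induction gives $\theta_j\ge\tau^{\alpha_j+o(1)}$ for $j\le j^*$. Hence $N\theta_{j^*}\to\infty$, and we can take $J=j^*+1$. □

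It remains to find a compatible prior under which $F_J(U)$ is almost always false. We write signed measures on mechanisms as linear combinations of $\mathsf t,\mathsf l,\mathsf p,\mathsf n$. Two signed measures on the same sensors are *equivalent*, written $\equiv$, if they give the same mass to every event $\{\mathbf h:\mathbf h(\mathbf x)=\mathbf s\}$. Equivalent measures have the same total mass, and equivalence is preserved by linear combinations and by products over disjoint sensors. The basic example is

$$\mathsf t+\mathsf l\equiv\mathsf p+\mathsf n.\tag{5}$$

Let $\pi=\pi_\lambda$, and let

$$\nu=\pi_{f_p}=(1-f_n)\,\mathsf t+f_p\,\mathsf l+(f_n-f_p)\,\mathsf n .$$

Then $\pi\equiv\nu$, and a prior is compatible exactly when it is equivalent to $\nu^{\otimes n}$.

Consider one block. Let $\mathcal E$ be the event that all its sensors are responsive and an even number of them lie. Define

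$$y=[\mathcal E]\cdot\ln\frac{1+\tau}{1-\tau},\qquad B=e^{-y}\,\nu^{\otimes m}.$$

Thus $B$ removes only an $O(\tau)$ fraction of the mass of each state. We show that what remains can be reproduced with a stuck sensor always present.

**Lemma 3.** *For large $m$, there is a nonnegative measure $B'\equiv B$ that is supported on states with a stuck sensor and satisfies $\|B'-\pi^{\otimes m}\|_1=o(1)$.*

**Proof** Let $\zeta=\tau/(1+\tau)$, and let

$$\bar\pi=(\rho+\lambda)\mathsf t+\lambda\mathsf l,\qquad \bar\nu=(1-f_n)\mathsf t+f_p\mathsf l,\qquad g=r\big((1-f_n)\mathsf t-f_p\mathsf l\big).$$

The restriction of $\nu^{\otimes m}$ to $\mathcal E$ is $\frac12(\bar\nu^{\otimes m}+g^{\otimes m}/\tau)$, and $1-e^{-y}=2\zeta$ on $\mathcal E$. Therefore

$$B=\nu^{\otimes m}-\zeta\bar\nu^{\otimes m}-(1-\zeta)g^{\otimes m}\ \equiv\ G+C,$$

where

$$G=\pi^{\otimes m}-\bar\pi^{\otimes m},\qquad C=(\bar\pi^{\otimes m}-g^{\otimes m})-\zeta(\bar\nu^{\otimes m}-g^{\otimes m}).$$

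Note that $G$ is the restriction of $\pi^{\otimes m}$ to states with a stuck sensor.

In each of $\bar\pi$, $\bar\nu$ and $g$, the coefficient of $\mathsf t$ exceeds that of $\mathsf l$ by $\rho$. Hence

$$\bar\pi-g=(\lambda+rf_p)(\mathsf t+\mathsf l),\qquad \bar\nu-g=(f_p+rf_p)(\mathsf t+\mathsf l),$$

and both coefficients lie in $[0,1]$. The identity

$$x^{\otimes m}-g^{\otimes m}=\sum_{i=1}^m g^{\otimes(i-1)}\otimes(x-g)\otimes x^{\otimes(m-i)}$$

now gives $C=\sum_i(\mathsf t+\mathsf l)_i\otimes C_i$. Here the first factor acts on sensor $i$, and $C_i$ is a signed measure on the other sensors.

Let $\beta=\max\{r,\ (\rho+\lambda)/(\rho+f_p),\ \lambda/f_p\}$, which is less than 1. Pointwise, we have $|g|\le\beta\bar\nu$, $\bar\pi\le\beta\bar\nu$ and $\bar\nu\le\nu$. Also $\zeta\le\beta^{m-1}$. It follows that

$$|C_i|\le\epsilon\,\nu^{\otimes(m-1)},\qquad\text{where }\epsilon=2\beta^{m-1}.$$

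Define

$$B'=G+\sum_{i=1}^m(\mathsf p+\mathsf n)_i\otimes\Big(C_i+\epsilon\,\nu^{\otimes(m-1)}-\epsilon\,\pi^{\otimes(m-1)}\Big).$$

By Equation 5 and $\pi\equiv\nu$, we have $B'\equiv G+C\equiv B$. Every term is supported on states with a stuck sensor. For each $i$,

$$C_i+\epsilon\,\nu^{\otimes(m-1)}\ge0,\qquad G\ge(f_p-\lambda)\,(\mathsf p+\mathsf n)_i\otimes\pi^{\otimes(m-1)},$$

so $B'\ge0$ once $m\epsilon\le f_p-\lambda$. Finally, $\|B'-\pi^{\otimes m}\|_1\le(\rho+2\lambda)^m+6m\epsilon=o(1)$. □

We cannot use $B$ in every block of $F_J$, since the lost mass would accumulate. However, $F_{j+1}$ stays false when any one of its $2N$ copies of $F_j$ is true. This freedom lets us cancel the loss to first order.

Let $P_j$ be the product of $\nu$ over the sensors of $F_j$. A *piece* is a product measure over the blocks of $F_j$ in which each factor is either $B$ (a *closed* block) or a point mass (an *open* block). A piece is *good* if at most a fraction $j/(2N)$ of its blocks are open, and $F_j$ is false when precisely the open blocks are true.

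**Lemma 4.** *For each fixed $j$ and all large $m$, there is a function $Y_j\ge0$ such that $B_j=e^{-Y_j}P_j$ is a nonnegative combination of good pieces. Moreover, for each fixed $\ell\ge1$, its $L^\ell$ norm under $P_j$ satisfies $\|Y_j\|_\ell=O(\tau)$.*

**Proof** Let $Y_0$ be the sum of $y$ over the $M$ blocks. Then $B_0=B^{\otimes M}$ is a good piece. The variable $Y_0$ is $O(\tau)$ times a binomial variable with mean at most $Mw^m\le2$. Each moment of such a binomial variable is bounded, so $\|Y_0\|_\ell=O(\tau)$.

Given $Y_j$, let $Y^{(1)},\dots,Y^{(2N)}$ be its values on the copies of $F_j$ in $F_{j+1}$. These are independent under $P_{j+1}$. Define

$$a=2N\,\mathrm E[Y_j],\qquad Z=\sum_{i=1}^{2N}Y^{(i)}-a,\qquad Y_{j+1}=Z-\ln(1+Z).$$

We have $a=O(N\tau)=O(1/m)$, so $Z\ge-a\ge-\frac12$ for large $m$. In this range, $0\le Y_{j+1}\le Z^2$.

The inequality of Marcinkiewicz and Zygmund (1937) implies that independent centered variables $W_i$ satisfy $\|\sum_iW_i\|_{2\ell}^2\le K_\ell\sum_i\|W_i\|_{2\ell}^2$, where $K_\ell$ depends only on $\ell$. Hence

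$$\|Y_{j+1}\|_\ell\le\|Z\|_{2\ell}^2=O(N\tau^2)=O(\tau).$$

Since $e^{-Y_{j+1}}=(1+Z)e^{-Z}$, we also have

$$B_{j+1}=e^{a}\Big[(1-a)\,B_j^{\otimes 2N}+\sum_{i=1}^{2N}B_j^{\otimes(i-1)}\otimes(Y_jB_j)\otimes B_j^{\otimes(2N-i)}\Big].$$

Expand each factor $B_j$ into good pieces, and each nonnegative measure $Y_jB_j$ into point masses. In every resulting piece, the open blocks make at most one copy of $F_j$ true. One of the two OR gates is then false, and so is $F_{j+1}$. The fraction of open blocks is at most $j/(2N)+1/(2N)$. □

**Proof of Theorem 2** Let $F=F_J$, so that $Pr(F(R_c))\to1$ by Lemma 2. By Lemma 4, the measure $P_J-B_J$ is nonnegative and has mass at most $\mathrm E[Y_J]=O(\tau)$. Expanding it into point masses, we express $P_J$ as a mixture of normalized pieces, in which good pieces have total weight $1-O(\tau)$.

Replace $B$ by $B'$ in every closed block. The result is a probability distribution equivalent to $P_J$, and hence a compatible prior. Each closed block now contains a stuck sensor, so $F(U)$ is false on every good piece. Thus $Pr(F(U))=O(\tau)$, which gives (b).

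Next, apply a uniformly random symmetry of $F$, obtained by permuting the inputs of its gates. This preserves compatibility and (b). The symmetries act transitively on sensors and on blocks. So all sensors now have the same lying probability, and each block is open with probability at most $J/(2N)+O(\tau)=o(1)$. Given the piece and the symmetry, the closed blocks are independent, and by Lemma 3 each has a distribution within $o(1)$ of $\pi^{\otimes m}$. Any $k$ mechanisms therefore have a joint distribution within $o(1)$ of $\pi^{\otimes k}$, uniformly over their choice.

Finally, we make the individual distributions exact. Fix $0<\sigma<\delta/(4k)$ with $0<\lambda-\sigma$ and $\lambda+\sigma<f_p$. The formula $F$ does not depend on $\lambda$, so we can carry out the construction for both $\lambda-\sigma$ and $\lambda+\sigma$. For large $m$, the lying probabilities of the two resulting priors fall on opposite sides of $\lambda$. Some mixture of them thus has lying probability exactly $\lambda$.

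This mixture is compatible, so each $H_i$ has distribution $\pi_\lambda$. It still satisfies (b). Since $\pi_{\lambda\pm\sigma}$ is at total variation distance $2\sigma$ from $\pi_\lambda$, any $k$ mechanisms are within $2k\sigma+o(1)\le\delta$ of $\pi_\lambda^{\otimes k}$. This gives (a). □

## References

Balke, A., Pearl, J., 1994. Counterfactual probabilities: Computational methods, bounds and applications. In: Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence (UAI). pp. 46–54.

Benaloh, J., Leichter, J., 1990. Generalized secret sharing and monotone functions. In: Advances in Cryptology (CRYPTO '88). pp. 27–35.

Chen, S., Choi, A., Darwiche, A., 2014. Algorithms and applications for the same-decision probability. Journal of Artificial Intelligence Research 49, 601–633.

Choi, A., Xue, Y., Darwiche, A., 2012. Same-decision probability: A confidence measure for threshold-based decisions. International Journal of Approximate Reasoning 53 (9), 1415–1428.

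Fang, X., Wang, T., 2026. A note on a result of Chen Li. arXiv:2609.18458.

Li, C., 2026. On $p$-spread measures. arXiv:2609.08967.

Liggett, T. M., Schonmann, R. H., Stacey, A. M., 1997. Domination by product measures. Annals of Probability 25 (1), 71–95.

Marcinkiewicz, J., Zygmund, A., 1937. Sur les fonctions indépendantes. Fundamenta Mathematicae 29, 60–90.

Oztok, U., Choi, A., Darwiche, A., 2016. Solving $\mathrm{PP}^{\mathrm{PP}}$-complete problems using knowledge compilation. In: Proceedings of the 15th International Conference on Principles of Knowledge Representation and Reasoning (KR).

Park, J., Talagrand, M., 2026. AI's solution of Conjecture 9.1. arXiv:2609.33644.

Pearl, J., 2009. Causality: Models, Reasoning and Inference, 2nd Edition. Cambridge University Press.

Polyanskiy, Y., Wu, Y., 2017. Strong data-processing inequalities for channels and Bayesian networks. In: Convexity and Concentration. Springer. arXiv:1508.06025.

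Renooij, S., 2018. Same-decision probability: Threshold robustness and application to explanation. In: Proceedings of the Ninth International Conference on Probabilistic Graphical Models (PGM).

Robins, J. M., Richardson, T. S., 2010. Alternative graphical causal models and the identification of direct effects. In: Causality and Psychopathology. Oxford University Press.
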